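# RESOLUTION LIMITS OF WORST-CASE HSIC SCREENING IN CHAINED NUMERICAL MODELS: MINIMAX RATES AND EXACT CHEBYSHEV THRESHOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two numerical models are chained, the influence of a downstream parameter depends on the uncertain upstream parameter. Baldé et al. average a conditional Hilbert–Schmidt independence criterion (HSIC) over this uncertainty. They leave open how accurately its essential supremum can be recovered from $m$ upstream draws with $n$ runs each. We answer this question in the minimax sense over measurable simulators, for bounded characteristic kernels, known continuous input distributions and at least two independent downstream parameters. We first test whether the conditional index stays below a small tolerance $h$ or reaches $(1+\rho)h$ with probability at least $\varepsilon$. For $m\varepsilon\ge32$, we determine the smallest detectable $\rho$, capped at one, up to constants. For independent inner samples, fixed $\varepsilon$ and $nh=o(\log m)$, we find its exact asymptotics away from the jumps of a staircase. The threshold is $\sinh^2(\operatorname{arccosh}(\varepsilon^{-1/2})/D)$, where $D\ge1$ is the explicit number of moments that the design reveals, and it does not depend on the kernels. Under a margin condition of exponent $\beta$, the minimax error for the supremum is of order $m^{-1/\beta}+n^{-1/2}\log^2n/\min\{n,\log(mn)\}^{3/2}$ with independent inner samples, and $m^{-1/\beta}+(\log n/n)^{1/2}$ with a shared one. The maximum estimator of Baldé et al. is rate-optimal when $m$ is at most polynomial in $n$. With independent inner samples, it is inconsistent unless $\log m=o(n)$.

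**Mathematics Subject Classification.** 62C20, 62G10, 62G05, 62H20, 41A50.

**Keywords and phrases:** Global sensitivity analysis, chained numerical models, Hilbert–Schmidt independence criterion, nested designs, minimax lower bounds, moment matching.

## 1. Introduction

Multiphysics simulators often consist of several models, each feeding the next. Before a downstream model is calibrated, its parameters are screened so that the negligible ones can be frozen. The HSIC [2] is a common tool for this purpose [3]. In a chain, however, the HSIC between a downstream parameter and the output is a function $H(\lambda)$ of the upstream parameter $\lambda$, which is itself uncertain.

Baldé, Sarazin, Marrel, Damblin and Bouloré [1] study the mean $\mathscr H=\mathbb E[H(\Lambda)]$ and estimate it at Monte Carlo rates from a nested design. Their stated requirement is stronger: a parameter should be discarded only if it is negligible whatever the upstream value. A small mean does not guarantee this, so they also consider $\mathscr H^{\sup}=\operatorname{ess\,sup}H(\Lambda)$. They expect it to be harder to estimate, propose the maximum of the conditional estimates, and leave the rates open ([1], Rems. 4.3 and 4.8).

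Minimax lower bounds for the HSIC are known for a single sample [4]. Our problem is closer to locating the endpoint of a distribution observed with noise [5, 6]. The closest work is that of Carpentier, Delattre, Roquain and Verzelen [7]. For $m$ Gaussian observations with unit variance, a fraction $\varepsilon\le1/2$ of which have the extreme mean, they obtain the rate $\log^2(1/\varepsilon)/\log^{3/2}m$ up to constants. Wang et al. [8] find the budget exponent for the largest mean in a population of Gaussian arms. Vinayak et al. [9] recover a population of Bernoulli means in Wasserstein distance.

The goal of this paper is to determine what any procedure can learn about $\mathscr H^{\sup}$ from the designs of [1]. We borrow from [7] the idea of composing a Chebyshev polynomial with a rapidly increasing function and inverting the resulting tests. The exponent $3/2$ is theirs. Moment matching follows [10, 11], the role of moments in mixtures is classical (see [12]), and so is the extremal problem behind Lemma B.2 [13]. To our knowledge, the following results are new:

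- rates that are local in the tolerance, for a Hilbert-valued mean with unknown noise distribution, including the regimes where $nh$ is small and where $n$ limits the accuracy;
- an exact, kernel-free threshold when $nh=o(\log m)$;
- matching bounds for both sampling strategies of [1], which settle their question and show when their estimator is rate-optimal.

Section 2 sets up the problem. Sections 3 and 4 treat testing and estimation, and Section 5 treats budget allocation. Section 6 concludes. Proofs are given in the appendices.

## 2. Worst-case screening with two levels of uncertainty

### 2.1. Setting

Let $G_\lambda=f(\boldsymbol\Theta,\lambda)$ be the output of the chain, with $\boldsymbol\Theta=(\Theta_1,\dots,\Theta_p)$. Fix $j$ and put $H(\lambda)=\mathrm{HSIC}(\Theta_j,G_\lambda)$. The following assumption holds throughout.

**Assumption 2.1.** We have $p\ge2$. The variables $\Lambda,\Theta_1,\dots,\Theta_p$ are independent, with known distributions. Each $\Theta_i$, and one coordinate of $\Lambda$, has a continuous distribution function. The input and output kernels are continuous, characteristic and bounded by one. The output space is a separable metric space with at least two points. The simulator $f$ is an arbitrary measurable map.

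The design consists of independent draws $\Lambda^{(1)},\dots,\Lambda^{(m)}$, with a *group* of $n$ runs for each. All inputs and outputs are observed. As in [1], there are two strategies.

- **(S1)** Each group has its own independent $n$-sample of $\boldsymbol\Theta$.
- **(S2)** All groups share one $n$-sample of $\boldsymbol\Theta$.

Let $\phi$ and $\psi$ be the feature maps of the two kernels, and set $Z_\lambda=(\phi(\Theta_j)-\mathbb E\phi(\Theta_j))\otimes\psi(G_\lambda)$. Then

$$H(\lambda)=\|\mathbb EZ_\lambda\|^2\le1,\qquad \|Z_\lambda\|\le2,\qquad \mathbb E\|Z_\lambda\|^2\le1. \tag{2.1}$$

The lower bounds use simulators with two output values $g_+\ne g_-$. Let $\sigma(\theta_j)=\pm1$ according to the side of the median of $\Theta_j$ on which $\theta_j$ lies. Let $\xi$ be a sign that depends only on $\lambda$ and on another parameter $\Theta_{j'}$, with mean $\mu(\lambda)$ given $\lambda$. Take $G_\lambda=g_{\xi\sigma(\Theta_j)}$. Then $\psi(G_\lambda)$ equals a constant plus $\frac12\xi\sigma(\Theta_j)(\psi(g_+)-\psi(g_-))$, so

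$$H(\lambda)=\kappa\,\mu(\lambda)^2,\qquad \kappa:=\tfrac14\big\|\mathbb E[\sigma(\Theta_j)\phi(\Theta_j)]\big\|^2\,\|\psi(g_+)-\psi(g_-)\|^2\le1. \tag{2.2}$$

Since the kernels are characteristic, $\kappa>0$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $\kappa$, and on $\beta$ where it appears.

**Remark 2.2.** Let $\mu(\Lambda)$ be a fair sign. Then $\Theta_j$ is independent of $G_\Lambda$, although $H\equiv\kappa$. Marginal independence therefore does not imply $\mathscr H=0$ or $\mathscr H^{\sup}=0$, contrary to Proposition 4.1 and equation (4.12) of [1]. We do not use that implication.

### 2.2. Problem formulation

Given a tolerance $h>0$, a fraction $\varepsilon\in(0,1/2]$ and $\rho>0$, we test

$$(\mathrm H_0):\ \mathscr H^{\sup}\le h\qquad\text{vs.}\qquad(\mathrm H_1):\ \mathbb P\big(H(\Lambda)\ge(1+\rho)h\big)\ge\varepsilon.$$

The *risk* of a test is the sum of its worst-case Type-I and Type-II errors. The *resolution* $\rho^*$ is the infimum of the $\rho$ for which some test has risk at most $1/4$. We write

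$$L=\log m,\qquad \ell=\log(1/\varepsilon),\qquad s=nh,\qquad A=\operatorname{arccosh}(\varepsilon^{-1/2}).$$

The quantity $s$ is the signal-to-noise ratio of one group at the tolerance.

## 3. Testing the worst-case index

### 3.1. A factorized Chebyshev statistic

Let $T_D$ be the Chebyshev polynomial of degree $D$, and define

$$P_D(y):=T_D(\sqrt y)^2=4^{D-1}\prod_{i=1}^D(y-y_i),\qquad y_i=\cos^2\frac{(2i-1)\pi}{2D}.$$

This polynomial takes values in $[0,1]$ on $[0,1]$. On $[1,\infty)$, it equals the increasing function $\cosh^2(D\operatorname{arccosh}\sqrt y)$.

Fix integers $D,q\ge1$ with $2Dq\le n$. In each group, form $2Dq$ disjoint blocks of $b=\lfloor n/(2Dq)\rfloor$ runs and pair them. For each pair, compute $\langle\bar Z',\bar Z''\rangle/h$ from the two block averages of $Z$. Multiplying these numbers $q$ at a time gives variables $W_1,\dots,W_D$. Given the upstream draw, they are independent and unbiased for $(H/h)^q$. Hence

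$$\Psi:=4^{D-1}\prod_{i=1}^D(W_i-y_i)$$

is unbiased for $P_D((H/h)^q)$. Let $\Psi_k$ be its value in group $k$, and let $\bar Z_k$ be the average of $Z$ over that group. For $\eta\in(0,1/2]$, we reject $(\mathrm H_0)$ when

$$\max_k\|\bar Z_k\|>\sqrt h+5\sqrt{L/n}\qquad\text{or}\qquad\frac1m\sum_{k=1}^m\Psi_k>1+\eta. \tag{3.1}$$

Once the input kernel is centered under the prior, the test costs $\mathcal O(mn^2)$ kernel evaluations.

### 3.2. Minimax resolution

Define the effective degree

$$\Delta:=\begin{cases}\min\{n,\ L/\log(eL/s)\}&\text{if }s\le L,\\ L^{3/4}s^{1/4}&\text{if }s>L.\end{cases}$$

**Theorem 3.1.** *Let $n\ge2$, $m\varepsilon\ge32$ and $0<h\le\kappa/4$. Then*

$$\min\{1,\rho^*\}\asymp\begin{cases}\min\{1,\ \ell^2/\Delta^2\}&\text{under (S1)},\\ \min\{1,\ \sqrt{\ell/s}\}&\text{under (S2)}.\end{cases}$$

The proof is in Appendix C.1. Under (S2), upstream draws beyond the first $\lceil32/\varepsilon\rceil$ do not change the order of the capped resolution. Under (S1), they keep improving it until it reaches the floor $\ell^2/n^2$. When $s>L$, the ratio of the two rates is $(\ell/L)^{3/2}$.

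### 3.3. The exact threshold

**Theorem 3.2.** *Consider (S1) with $\varepsilon$ fixed and $m\to\infty$. Let $n\ge2$ and $0<h\le\kappa\varepsilon$ depend on $m$, with $s=o(L)$. Put*

$$d=\frac{L}{2\log(L/s)},\qquad D=\min\{\lfloor d\rfloor,\lfloor n/2\rfloor\}.$$

*Suppose that $d$ tends to infinity, or to a non-integer limit larger than one. Then*

$$\rho^*\sim\sinh^2(A/D).$$

The proof is in Appendix C.2. It also shows that the constant $1/4$ in the definition of $\rho^*$ can be replaced by any number in $(0,1)$. In essence, the design reveals the first $D$ moments of $H(\Lambda)/h$ and nothing more. The two hypotheses can share these moments as long as $\varepsilon P_D(1+\rho)\le1$.

If $nh=m^{-\gamma}$, then $d\to1/(2\gamma)$, and the threshold is a step function of $\gamma$ (Table 1).

TABLE 1. Limit of $1+\rho^*$ under (S1) when $nh=m^{-\gamma}$ and $n\ge8$.

| Range of $\gamma$ | $D$ | Limit | Value for $\varepsilon=1\%$ |
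|---|---|---|---|
| $(1/4,1/2)$ | 1 | $1/\varepsilon$ | 100 |
| $(1/6,1/4)$ | 2 | $(1+\varepsilon^{-1/2})/2$ | 5.5 |
| $(1/8,1/6)$ | 3 | $\cosh^2(A/3)$ | 2.37 |
| $(1/10,1/8)$ | 4 | $\cosh^2(A/4)$ | 1.67 |

**Remark 3.3.** For $D=q=1$, the average in (3.1) estimates $\mathscr H/h$. The value of $\mathscr H$ alone cannot resolve a factor below $1/\varepsilon$: a constant index $h$ has the same mean as an index equal to $h/\varepsilon$ with probability $\varepsilon$ and to zero otherwise. The integrated index of [1] thus gives the optimal threshold in the first row of Table 1, and is strictly improved in the others.

## 4. Estimating the worst-case index

An essential supremum cannot be estimated uniformly if it may be carried by an arbitrarily small set. For $\beta>0$, let $\mathcal M_\beta$ be the class of simulators satisfying

$$\mathbb P\big(H(\Lambda)\ge\mathscr H^{\sup}-t\big)\ge t^\beta\qquad\text{for all }0<t\le1. \tag{4.1}$$

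Let $\mathcal R(m,n)=\inf_{\widehat T}\sup_{f\in\mathcal M_\beta}\mathbb E|\widehat T-\mathscr H^{\sup}|$, and put

$$L_*=\min\{n,\log(mn)\},\qquad \tau=\frac{\log^2n}{\sqrt n\,L_*^{3/2}}.$$

For $n\ge4$, we have $n^{-2}\le\tau\le\sqrt{\log n/n}$.

**Theorem 4.1.** *For all $m\ge1$ and $n\ge4$,*

$$\mathcal R(m,n)\asymp\begin{cases}m^{-1/\beta}+\tau&\text{under (S1)},\\ m^{-1/\beta}+\sqrt{\log n/n}&\text{under (S2)}.\end{cases}$$

Let $\widehat H_k$ be the U- or V-statistic estimator of the HSIC in group $k$. The estimator proposed in [1] is $\widehat T_{\max}=\max_k\widehat H_k$.

**Proposition 4.2.** *Under either strategy, for $n\ge4$ and $f\in\mathcal M_\beta$,*

$$\mathbb E|\widehat T_{\max}-\mathscr H^{\sup}|\lesssim m^{-1/\beta}+\sqrt{\log(2m)/n}.$$

*Under (S1), there is a fixed simulator with constant $H$ for which this error is $\gtrsim\min\{1,\sqrt{\log m/n}\}$, as soon as $m$ and $n$ exceed a constant depending on $\kappa$.*

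The proofs are in Appendices C.3 and C.4. Thus $\widehat T_{\max}$ is rate-optimal when $m$ is at most polynomial in $n$. Under (S1), as $m,n\to\infty$, it is consistent on $\mathcal M_\beta$ if and only if $\log m=o(n)$. The consistency statement in Remark 4.8 of [1] needs this restriction. For $m\ge e^n$, the worst-case error of $\widehat T_{\max}$ is of constant order, whereas the optimal error is of order $(\log n/n)^2$.

## 5. Allocation of a simulation budget

**Corollary 5.1.** *Under either strategy, for $N\ge4$,*

$$\min_{n\ge4,\ mn\le N}\mathcal R(m,n)\asymp(\log N/N)^{1/(\beta+2)}.$$

*Proof.* For the upper bound, take $m\asymp(N/\log N)^{\beta/(\beta+2)}$ and $n=\lfloor N/m\rfloor\ge4$. For the lower bound, note that $\mathcal R\gtrsim m^{-1/\beta}+\tau$ under both strategies. If $n\le N^{1/(4\beta+8)}$, the bound $\tau\ge n^{-2}$ suffices. Otherwise $\tau\gtrsim\sqrt{\log N/n}\ge\sqrt{m\log N/N}$, and it remains to minimize over $m$. □

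The exponent agrees with the Gaussian result of [8], and the corollary shows that the logarithm is necessary on $\mathcal M_\beta$. By comparison, $\mathscr H$ is estimated at rate $N^{-1/2}$ with $n=4$ ([1], Prop. 4.5). The supremum is therefore polynomially harder than the mean for every $\beta>0$, which confirms the expectation of [1].

If the design can be chosen freely, the maximum estimator is sufficient. The test (3.1) matters when the design is given and has many small groups, as is favored for estimating $\mathscr H$.

## 6. Conclusions and perspectives

We have determined the minimax estimation rate of the worst-case HSIC index under a margin condition, and its capped testing resolution, for both sampling strategies. Under (S1), the resolution is known exactly in the regime of Theorem 3.2.

Three limitations remain. The exact constant is not determined at the jumps of the staircase, or when $nh$ is at least of order $\log m$. The constants in the finite-sample bounds are large, so they give no numerical guarantee for the design $(m,n)=(20,200)$ of [1]. Finally, the lower bounds use rough simulators, as the assumptions of [1] allow. Smoothness in $\lambda$ would permit pooling across groups and may change the rates.

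## References

[1] O. Baldé, G. Sarazin, A. Marrel, G. Damblin and A. Bouloré, Kernel-based parameter screening for conditional Bayesian calibration of chained numerical models: application to fuel performance simulation of pressurized water reactors. *ESAIM: PS* **30** (2026) 285–341.

[2] A. Gretton, O. Bousquet, A. Smola and B. Schölkopf, Measuring statistical dependence with Hilbert–Schmidt norms, in *Algorithmic Learning Theory* (2005) 63–77.

[3] S. Da Veiga, Global sensitivity analysis with dependence measures. *J. Statist. Comput. Simul.* **85** (2015) 1283–1305.

[4] J. Cribeiro-Ramallo, F. Kalinke and Z. Szabó, Minimax lower bounds of kernel discrepancy estimation: MMD, HSIC, KSD (2026). arXiv:2607.24235.

[5] A. Goldenshluger and A. Tsybakov, Estimating the endpoint of a distribution in the presence of additive observation errors. *Statist. Probab. Lett.* **68** (2004) 39–49.

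[6] V.-E. Brunel, J.M. Klusowski and D. Yang, Estimation of convex supports from noisy measurements. *Bernoulli* **27** (2021). arXiv:1804.09879.

[7] A. Carpentier, S. Delattre, E. Roquain and N. Verzelen, Estimating minimum effect with outlier selection. *Ann. Statist.* **49** (2021) 272–294.

[8] Y. Wang, T.Z. Baharav, Y. Han, J. Jiao and D. Tse, Beyond the best: estimating distribution functionals in infinite-armed bandits, in *NeurIPS* (2022). arXiv:2211.01743.

[9] R.K. Vinayak, W. Kong, G. Valiant and S. Kakade, Maximum likelihood estimation for learning populations of parameters, in *ICML* (2019).

[10] O. Lepski, A. Nemirovski and V. Spokoiny, On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113** (1999) 221–253.

[11] T.T. Cai and M.G. Low, Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* **39** (2011) 1012–1041.

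[12] Y. Wu and P. Yang, Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* **48** (2020) 1981–2007.

[13] S. Karlin and W.J. Studden, *Tchebycheff Systems*. Interscience (1966).

[14] C. McDiarmid, On the method of bounded differences, in *Surveys in Combinatorics* (1989) 148–188.

## Appendix A. Upper bounds

We use McDiarmid's inequality [14]: if changing one of $n$ independent arguments changes $F$ by at most $c$, then $\mathbb P(F-\mathbb EF\ge t)\le\exp(-2t^2/(nc^2))$. Write

$$H_k=H(\Lambda^{(k)}),\qquad x_k=H_k/h,\qquad R=L/s,\qquad \bar x=(1+10\sqrt R)^2.$$

**Lemma A.1.** *Let $m\ge3$. Under either strategy, given the upstream draws, the following holds with probability at least $1-1/m$. The first condition in (3.1) fails if all $x_k\le1$, and holds if some $x_k>\bar x$. Consequently, $\rho^*\le\bar x-1$ when $m\varepsilon\ge32$.*

*Proof.* By (2.1), $\|\bar Z_k-\mathbb EZ_{\Lambda^{(k)}}\|$ has conditional mean at most $n^{-1/2}$ and bounded differences $4/n$. It therefore exceeds $(1+4\sqrt L)/\sqrt n\le5\sqrt{L/n}$ with probability at most $m^{-2}$. A union bound gives the first claim. If $1+\rho>\bar x$, the first condition alone has risk at most $2/m+(1-\varepsilon)^m\le1/4$. □

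**Lemma A.2.** *Consider (S1) with $m\ge3$, and put*

$$V=\Big[16\big(1+(\bar x+4Dq/s)^{2q}\big)\Big]^D.$$

*If $\varepsilon P_D((1+\rho)^q)\ge(1+2\eta)/(1-\eta)$, the test (3.1) has Type-I error at most $1/m+V/(m\eta^2)$. Its Type-II error is at most this quantity plus $1/(m\varepsilon\eta^2)$.*

*Proof.* Condition on the upstream draws, so that the groups are independent. In group $k$, a block average satisfies $\mathbb E\|\bar Z'\|^2\le H_k+1/b$, and $1/(bh)\le4Dq/s$. The Cauchy–Schwarz inequality and independence of the blocks give

$$\mathbb EW_i^2\le(x_k+4Dq/s)^{2q}.$$

Since $\mathbb EW_i\ge0$ and $y_i\in[0,1]$, we have $\mathbb E(W_i-y_i)^2\le\mathbb EW_i^2+1$. Hence $\mathbb E\Psi_k^2\le V$ whenever $x_k\le\bar x$.

Under $(\mathrm H_0)$, all $x_k\le1$ almost surely, so $\mathbb E\Psi_k\le1$. Lemma A.1 and Chebyshev's inequality give the Type-I bound.

Under $(\mathrm H_1)$, at least $(1-\eta)m\varepsilon$ groups have $x_k\ge1+\rho$, except with probability $1/(m\varepsilon\eta^2)$. Fix such draws. If some $x_k>\bar x$, Lemma A.1 applies. Otherwise the average of the $\Psi_k$ has variance at most $V/m$. Its mean is at least $1+2\eta$, because $P_D\ge0$ on $[0,\infty)$. Chebyshev's inequality concludes. □

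When $s\le L$, $q=1$ and $D\le L$, we have $\bar x+4D/s\le125R$. Therefore

$$V\le(e^7R)^{2D}. \tag{A.1}$$

**Lemma A.3.** *Consider (S1) with $h\le1$. Suppose that $s\le L$ and $\Delta\ge28$, or that $s>L\ge104$. There is an absolute constant $C_1$ such that, for $\log(1+\rho)=C_1\ell^2/\Delta^2$, some test has Type-I error at most $5m^{-1/2}$ and Type-II error at most $5m^{-1/2}+4/(m\varepsilon)$.*

*Proof.* Take $\eta=1/2$. In the first case, take $q=1$ and $D=\lfloor\Delta/28\rfloor$. Then $2D\le n$, and (A.1) gives $V\le(eR)^{14D}\le\sqrt m$.

In the second case, take $q=\lfloor\sqrt{s/L}\rfloor$ and $D=\lfloor L/104\rfloor$. Then $2Dq\le\sqrt{Ls}\le n$ and

$$\bar x+4Dq/s\le(1+10/q)^2+4/q\le(1+12/q)^2.$$

Hence $V\le[16(1+e^{48})]^D\le e^{52D}\le\sqrt m$.

In both cases, $D^2q$ is at least an absolute constant times $\Delta^2$. Since $\ell\ge\log2$, we have $\cosh^2(3\ell)\ge4/\varepsilon$. Also $\cosh^2t\le e^{t^2}$. The condition of Lemma A.2 therefore holds as soon as $q\log(1+\rho)\ge9\ell^2/D^2$. □

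## Appendix B. Lower bounds

Let $Q_\mu$ be the law of $n$ independent signs with mean $\mu$. For a finitely supported probability measure $\nu$ on $[-1,1]$, put $Q_\nu=\int Q_\mu\,\mathrm d\nu(\mu)$. Let $\mathcal F(\nu)$ be the set of simulators for which $H(\Lambda)$ has the law of $\kappa\mu^2$ with $\mu\sim\nu$. Write $\mu_0=\sqrt{h/\kappa}$.

**Lemma B.1.** *Under either strategy, every test of $\mathcal F(\nu_0)$ against $\mathcal F(\nu_1)$ has risk at least $1-\mathrm{TV}(Q_{\nu_0}^{\otimes m},Q_{\nu_1}^{\otimes m})$.*

*Proof.* Let $U$ and $U'$ be the uniform variables obtained by applying their distribution functions to $\Theta_{j'}$ and to the continuous coordinate of $\Lambda$. Fix an integer $M$, and put $i=\lceil MU'\rceil$ and $i'=\lceil MU\rceil$. Draw independent uniform shifts $\omega_i$ and $\omega_{ii'}$ for all cells. Writing $\{\cdot\}$ for the fractional part and $F_\nu^{-1}$ for the quantile function, set

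$$\mu(\Lambda)=F_\nu^{-1}(\{MU'+\omega_i\}),\qquad \xi=+1\iff\{MU+\omega_{ii'}\}<\frac{1+\mu(\Lambda)}2. \tag{B.1}$$

For every value of the shifts, $\mu(\Lambda)$ has law $\nu$, and $\xi$ has mean $\mu(\lambda)$ given $\lambda$. By (2.2), the deterministic simulator $g_{\xi\sigma(\Theta_j)}$ belongs to $\mathcal F(\nu)$.

Now average over the shifts. Except with probability $(m^2+mn^2)/M$, the upstream draws lie in distinct cells, and so do the values of $U$ within each group. Given such inputs, the array of signs has law $Q_\nu^{\otimes m}$. The law of the inputs does not depend on $\nu$, and the outputs are determined by the inputs and the signs. The total variation distance between the two averaged data laws is thus at most $\mathrm{TV}(Q_{\nu_0}^{\otimes m},Q_{\nu_1}^{\otimes m})+(m^2+mn^2)/M$. Let $M\to\infty$. □

**Lemma B.2.** *Let $D\ge1$ and $y>1$. There are finitely supported probability measures $\alpha_0$ on $[0,1]$ and $\alpha_1$ on $[0,1]\cup\{y\}$, with the same moments up to order $D$, such that $\alpha_1(\{y\})=1/P_D(y)$. This mass is at least $\varepsilon$ if $y-1\le\sinh^2(A/D)$, and in particular if $y-1\le\ell^2/(4D^2)$.*

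*Proof.* Let $t_i=\cos^2(i\pi/(2D))$ for $0\le i\le D$. Let $c_i$ be the value at $y$ of the Lagrange basis polynomial for the node $t_i$. Then $P(y)=\sum_ic_iP(t_i)$ for every polynomial $P$ of degree at most $D$, and $c_i$ has sign $(-1)^i$.

Since $P_D(t_i)$ is one for even $i$ and zero for odd $i$, we get $\sum_{i\text{ even}}c_i=P_D(y)$. The measures

$$\alpha_0=\frac1{P_D(y)}\sum_{i\text{ even}}c_i\delta_{t_i},\qquad \alpha_1=\frac1{P_D(y)}\Big(\delta_y+\sum_{i\text{ odd}}|c_i|\delta_{t_i}\Big)$$

have the required properties. The last claim follows from $P_D(\cosh^2(A/D))=1/\varepsilon$ and $A\ge\ell/2$. □

**Lemma B.3.** *Let $|a|<1$. Suppose that $\nu_0$ and $\nu_1$ are supported in $[a-w,a+w]$ and have the same moments up to order $J$. Put $u=nw^2/(1-a^2)$ and*

$$\Gamma=\sum_{\xi\in\{\pm1\}^n}\frac{(Q_{\nu_1}(\xi)-Q_{\nu_0}(\xi))^2}{Q_a(\xi)}.$$

*Then $\mathrm{TV}(Q_{\nu_0},Q_{\nu_1})\le\frac12\sqrt\Gamma$. Moreover, $\Gamma=0$ if $J\ge n$, and $\Gamma\le4(eu/(J+1))^{J+1}$ if $u\le J+1$.*

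*Proof.* The first claim is the Cauchy–Schwarz inequality. Next,

$$\frac{Q_\mu(\xi)}{Q_a(\xi)}=\prod_{i=1}^n\Big(1+\frac{(\mu-a)(\xi_i-a)}{1-a^2}\Big).$$

The products of the $\xi_i-a$ over distinct index sets are orthogonal under $Q_a$. Therefore

$$\Gamma=\sum_{J<k\le n}\binom nk\frac{\big(\int(\mu-a)^k\,\mathrm d(\nu_1-\nu_0)\big)^2}{(1-a^2)^k}\le4\sum_{k>J}\frac{u^k}{k!}.$$

For $u\le J+1$ and $k>J$, use $u^k\le(u/(J+1))^{J+1}(J+1)^k$ and sum the exponential series. □

Given the measures of Lemma B.2, the *symmetric pair* $(\nu_0,\nu_1)$ consists of the laws of $\pm\mu_0\sqrt t$, with a fair sign and $t\sim\alpha_0$ or $t\sim\alpha_1$. For this pair, Lemma B.3 applies with

$$a=0,\qquad J=2D+1,\qquad u=ys/\kappa. \tag{B.2}$$

**Lemma B.4.** *Under the hypotheses of Theorem 3.1, there are $\nu_0$, $\nu_1$ and $\rho\le3$ with $\rho\asymp\min\{1,\ell^2/\Delta^2\}$ and $m\,\mathrm{TV}(Q_{\nu_0},Q_{\nu_1})\le1/4$, such that the following holds. Under $\nu_0$, $\kappa\mu^2\le h$. Under $\nu_1$, $\kappa\mu^2=(1+\rho)h$ with probability at least $\varepsilon$, and $\kappa\mu^2\le h$ otherwise.*

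*Proof.* **Case $s\le L$.** Take the symmetric pair with

$$D=\min\Big\{n,\Big\lceil\frac{8L}{\kappa\log(eR)}\Big\rceil\Big\},\qquad \rho=y-1=\min\Big\{1,\frac{\ell^2}{4D^2}\Big\}.$$

Since $\Delta\le D\lesssim\max\{\Delta,1\}$, $\rho$ has the stated order. If $D=n$, the distance is zero. Otherwise, using $y\le2$ and $\log(eR)\le2\sqrt{R/e}$,

$$\frac{eu}{J+1}\le\frac{e\log(eR)}{8R}\le(eR)^{-1/2}.$$

Lemma B.3 gives $\mathrm{TV}\le(eR)^{-D/2}\le m^{-4}$.

**Case $s>L$.** Put $w=\sqrt{L/n}$, so that $w<\mu_0\le1/2$. Take $D=\lceil12L\rceil$ and $y=1+\ell^2/(4D^2)\le2$. Let $\nu_i$ be the image of $\alpha_i$ under $t\mapsto\mu_0+w(t-1)$. Lemma B.3 applies with $a=\mu_0$, $J=D$ and $u\le4L/3$. It gives $\mathrm{TV}\le(e/9)^{6L}\le m^{-6}$.

Here $1+\rho=(1+z)^2$, where

$$z=\frac{w(y-1)}{\mu_0}=\sqrt{\frac{\kappa L}s}\,\frac{\ell^2}{4D^2}\le1.$$

Thus $\rho\asymp\ell^2/\Delta^2$, and this quantity is at most one because $\ell\le L\le\Delta$. □

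**Lemma B.5.** *Consider (S2) with any $m$ and $h\le\kappa/4$. Let $I\ge2$ be an integer, and put $w=\frac14\min\{1,\sqrt{\log I/n}\}$. Every test of $\mathcal F(\delta_{\mu_0})$ against $\mathcal F\big((1-1/I)\delta_{\mu_0}+\delta_{\mu_0+w}/I\big)$ has risk at least $3/4$.*

*Proof.* Modify (B.1) by taking $i=\lceil IU'\rceil$ and letting $\mu(\Lambda)$ depend only on the type $i$. Under the null, all types have mean $\mu_0$. Under the alternative, one uniformly chosen type has mean $\mu_0+w$.

Because the inner sample is shared, the outputs are determined by the inputs and an $I\times n$ array of signs, whatever $m$ is. When the values of $U$ lie in distinct cells, these signs are independent given the means. The $\chi^2$ divergence of the alternative array from the null array is then

$$\frac1I\Big[\Big(1+\frac{w^2}{1-\mu_0^2}\Big)^n-1\Big]\le\frac{I^{1/12}-1}I\le\frac1{12}.$$

The total variation distance is therefore below $1/4$. Let $M\to\infty$ as before. □

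## Appendix C. Proofs of the main results

### C.1. Proof of Theorem 3.1

Under (S1), the lower bound follows from Lemmas B.1 and B.4. When Lemma A.3 applies, $L\ge28$, so its test has risk at most $10e^{-14}+1/8<1/4$. This gives the upper bound.

Two cases remain. If $s\le L$ and $\Delta<28$, the claimed rate is of constant order, and there is nothing to prove. If $s>L$ and $L<104$, Lemma A.1 gives $\rho^*\le120\sqrt{L/s}\lesssim\ell^2/\Delta^2$.

Under (S2), apply Lemma A.1 to the first $m'=\lceil32/\varepsilon\rceil$ groups. Since $\log m'\le7\ell$, this gives the upper bound. For the lower bound, use Lemma B.5 with $I=\lfloor1/\varepsilon\rfloor$. Then $1/I\ge\varepsilon$ and $\log I\ge\ell/2$, so

$$\rho^*\ge2w/\mu_0\gtrsim\min\{1,\sqrt{\ell/s}\}.\qquad\square$$

### C.2. Proof of Theorem 3.2

Here $R\to\infty$. Fix a small $\eta>0$, and put $D_\pm=\min\{\lfloor(1\pm\eta)d\rfloor,\lfloor n/2\rfloor\}$. Both integers are eventually at least one.

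**Upper bound.** Use (3.1) with $q=1$ and degree $D_-$. By (A.1),

$$V\le m^{(1-\eta)(1+7/\log R)}=o(m).$$

By Lemma A.2, the risk tends to zero for $\rho=\sinh^2(A_\eta/D_-)$, where

$$A_\eta=\operatorname{arccosh}\sqrt{\frac{1+2\eta}{(1-\eta)\varepsilon}}.$$

**Lower bound.** Take the symmetric pair with degree $D_+$ and $y=\cosh^2(A/D_+)\le1/\varepsilon$. It is supported in $[-1,1]$ because $h\le\kappa\varepsilon$. If $D_+=\lfloor n/2\rfloor$, then $J\ge n$ and $Q_{\nu_0}=Q_{\nu_1}$.

Otherwise, $J+1\ge(1+\eta)L/\log R$, and (B.2) gives

$$\frac{eu}{J+1}\le\frac{e\log R}{\kappa\varepsilon R}=R^{-1+o(1)}.$$

Lemma B.3 then yields $\Gamma\le m^{-1-\eta+o(1)}$. Let $Q_0$ denote the law of $n$ fair signs. For $\mu^2\le\mu_0^2\le1/2$, the arithmetic–geometric mean inequality gives

$$\frac{Q_\mu+Q_{-\mu}}{2Q_0}\ge(1-\mu^2)^{n/2}\ge e^{-s/\kappa}.$$

Since $s=o(L)$, it follows that

$$\chi^2(Q_{\nu_1}\|Q_{\nu_0})\le e^{s/\kappa}\Gamma=o(1/m).$$

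The divergence between the $m$-fold products is $(1+\chi^2)^m-1$, which tends to zero. By Lemma B.1, the risk of every test tends to one for $\rho=\sinh^2(A/D_+)$.

**Conclusion.** For large $m$,

$$\sinh^2(A/D_+)\le\rho^*\le\sinh^2(A_\eta/D_-).$$

If $d$ has a non-integer limit and $\eta$ is small, then $D_\pm=D$ eventually. If $d\to\infty$, then $|D_\pm/D-1|\le2\eta$ eventually. Since $A/D\le A$ and $A_\eta\to A$, letting $\eta\to0$ proves the theorem. □

### C.3. Proof of Proposition 4.2

Both HSIC estimators are built on an order-four kernel bounded by $4$. They have bounded differences $32/n$ and differ by at most $48/n$, and the U-statistic is unbiased. Hence, given the upstream draws,

$$\mathbb P\big(|\widehat H_k-H_k|>48/n+t\big)\le2e^{-nt^2/512}. \tag{C.1}$$

A union bound gives $\mathbb E\max_k|\widehat H_k-H_k|\lesssim\sqrt{\log(2m)/n}$. By (4.1),

$$\mathbb E\big[\mathscr H^{\sup}-\max_kH_k\big]\le\int_0^1(1-t^\beta)^m\,\mathrm dt\lesssim m^{-1/\beta}.$$

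This proves the upper bound.

For the lower bound, let $\mathbb P_\mu$ refer to the simulator (2.2) in which $\xi=+1$ exactly when $U<(1+\mu)/2$. The fixed simulator is the one with $\mu=1/2$, so $H\equiv\kappa/4$. Put $w=\frac12\min\{1,\sqrt{L/n}\}$ and

$$E=\big\{\widehat H_1\ge\kappa(1/2+w)^2-51/\sqrt n\big\}.$$

By (C.1), $\mathbb P_{1/2+w}(E)\ge1/2$. The event $E$ depends only on the $n$ pairs $(\Theta_j,\xi)$ in the first group. Their likelihood ratio has second moment $(1+4w^2/3)^n\le m^{1/3}$ under $\mathbb P_{1/2}$. The Cauchy–Schwarz inequality gives $\mathbb P_{1/2}(E)\ge m^{-1/3}/4$.

The groups are independent under (S1). With probability at least $1-\exp(-m^{2/3}/4)$, we therefore have

$$\widehat T_{\max}-\mathscr H^{\sup}\ge\kappa w-51/\sqrt n.$$

The right-hand side is at least $\kappa w/2$ when $\min\{n,L\}$ is large enough. □

### C.4. Proof of Theorem 4.1

We may assume that $n$ exceeds a constant $n_0(\beta,\kappa)$. For smaller $n$, both rates are of constant order, the risk is at most one, and $\mathcal R(m,n)\ge\mathcal R(m,n_0)$.

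**Upper bounds.** Under (S2), apply Proposition 4.2 to the first $\min\{m,\lceil n^\beta\rceil\}$ groups. Under (S1), put $a_0=\max\{8,2\beta+2\}$. If $m<n^{a_0}$, then $\tau\asymp\sqrt{\log n/n}$, and Proposition 4.2 again suffices.

Suppose that $m\ge n^{a_0}$. Discard groups, if necessary, so that $n^{a_0}\le m\le e^n$ and $L\asymp L_*$, with $L_*$ at its original value. We have $L\ge104$ for large $n$. Take $\varepsilon=n^{-2\beta}$. For every $h\le1$,

$$\frac h{\Delta^2}=\begin{cases}\dfrac{\sqrt h}{\sqrt n\,L^{3/2}}&\text{if }s>L,\\[2mm]\dfrac{\log^2(eR)}{nLR}\le\dfrac2{\sqrt n\,L^{3/2}}&\text{if }s\le L.\end{cases}$$

Hence $\ell^2/\Delta^2\lesssim\tau/h$. There are thus constants $C_2,C_3$ such that, for $h\in[C_2\tau,1]$, Lemma A.3 applies with $\rho h\le C_3\tau$. Its errors are at most $5n^{-4}$ and $9n^{-2}$.

Run these tests at all multiples $h$ of $n^{-2}$ in $[C_2\tau,1]$. Let $\widehat T$ be the largest rejected value, or zero if there is none. A union bound gives $\widehat T\le\mathscr H^{\sup}$, except with probability $5n^{-2}$. This is enough if $\mathscr H^{\sup}<(C_2+C_3+2)\tau$.

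Otherwise, some grid point satisfies

$$\mathscr H^{\sup}-(C_3+2)\tau\le h\le\mathscr H^{\sup}-(C_3+1)\tau.$$

At this point $(1+\rho)h\le\mathscr H^{\sup}-n^{-2}$, so (4.1) implies $(\mathrm H_1)$. The test rejects there, except with probability $9n^{-2}$. The error is always at most one, so $\mathbb E|\widehat T-\mathscr H^{\sup}|\lesssim\tau+n^{-2}\lesssim\tau$.

**Lower bounds.** Suppose that two subclasses of $\mathcal M_\beta$ have suprema differing by $g$, and that every test between them has risk at least $3/4$. Thresholding an estimator at the midpoint and applying Markov's inequality gives $\mathcal R\ge3g/16$. We apply this three times.

*The term $m^{-1/\beta}$.* Put $\varepsilon=\kappa^\beta/(4m)$, and choose $\mu$ with $\kappa\mu^2=\varepsilon^{1/\beta}$. Take $\nu_0=\delta_0$ and $\nu_1=(1-\varepsilon)\delta_0+\varepsilon\delta_\mu$. Both classes satisfy (4.1), and $m\,\mathrm{TV}(Q_{\nu_0},Q_{\nu_1})\le1/4$. Lemma B.1 applies under either strategy, with $g\asymp m^{-1/\beta}$.

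*The term $\tau$ under (S1).* Take $h=\frac14\min\{\kappa,2^{-1/\beta}\}$ and $\varepsilon=n^{-\beta/3}$. Adding groups cannot increase the minimax risk, so we may apply Lemma B.4 with $m'=\lceil32mn^{1+\beta/3}\rceil$ groups. Then $\log m'\asymp\log(mn)$ and $s\asymp n$.

If $s>\log m'$, the definition of $\Delta$ gives $\Delta^2\asymp\sqrt n\,L_*^{3/2}$. Otherwise $s\le\Delta\le n$ and $L_*\asymp n$, which gives the same order. Hence $g=\rho h\asymp\tau$. Since $\tau\le\sqrt{\log n/n}$, we have $g^\beta\le\varepsilon/2$ for large $n$.

Replace each $\nu_i$ by $\frac12\nu_i+\frac12\delta_{\mu_0}$. This halves the distance between the $Q_{\nu_i}$ and makes the two suprema equal to $h$ and $h+g$. It remains to check (4.1).

- For $t>2^{-1/\beta}$, the probability in (4.1) is one, because both suprema are at most $4h\le2^{-1/\beta}$.
- For $t\le2^{-1/\beta}$, the atom at $h$ gives probability at least $1/2\ge t^\beta$ under the null, and also under the alternative when $t\ge g$.
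- For $t<g$ under the alternative, the top atom gives probability at least $\varepsilon/2\ge t^\beta$.

Lemma B.1 now gives $\mathcal R\gtrsim\tau$.

*The term $\sqrt{\log n/n}$ under (S2).* Use Lemma B.5 with the same $h$ and with $I=\lceil n^{\beta/3}\rceil$. The gap is

$$g=\kappa\big((\mu_0+w)^2-\mu_0^2\big)\asymp\sqrt{\log n/n}.$$

For large $n$, $g^\beta\le1/I$, so both classes satisfy (4.1). This completes the proof. □
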